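# Beliefs or Values? Identifying the Human in a Multi-View Decision Process

Claude

*Autonomous unpublished manuscript*

## Abstract

A human who overrides an AI may have a wrong model of the world, or may want something else. We show when an AI that commits to history-dependent, publicly randomized policies can tell which. The human maximizes discounted expected utility, with unknown beliefs, rewards, discount factor and convex choice noise. We assume that the AI's policy always matters to her and can change at least one of her decisions.

If she is Markov and her model is connected, her responses determine her discount factor, her transition probabilities, and her net reward up to scale and shaping, for the actions she can be induced to take. If her beliefs and rewards are arbitrary and the AI's effect on her is bounded below, they determine her discount factor and, after that decision, her beliefs up to a bounded likelihood ratio. This is tight.

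In intervention games with a noiseless Markov human, given one policy that she overrides and bounds on her parameters, we learn her model and shaped reward from override decisions at a single state. With $n$ states, the number of decisions is optimal at high accuracy up to a factor $1+O(1/n)$. Under further spanning and recurrence conditions, this gives $O(\log^2T)$ regret against an AI that knows the human.

## 1 Introduction

Ramsey [1926] recalled a practical recipe for finding out what somebody thinks:

> *The old-established way of measuring a person's belief is to propose a bet, and see what are the lowest odds which he will accept.*

An AI that shares control of a car has no money to bet, and does not know what its passenger would count as a prize. Suppose she takes the wheel and moves to the slow lane. She may overestimate the risk of the fast lane, or she may dislike speed. The AI should act differently in the two cases, yet her action is the same.

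Dimitrakakis et al. [2017] introduced *multi-view decision processes* to study the first case. A helper $\mathscr P_1$ with the correct model commits to a policy, and a human $\mathscr P_2$ best responds under her own model. Their helper is given her model, reward and discount factor, and they leave estimating the model as an open direction. One might expect this to be hopeless when the reward is also unknown, since beliefs can imitate rewards: their Lemma 1 uses this to encode general-sum games.

We show that commitment can reveal all three. The helper's own future conduct serves as the stake. By promising to be more or less useful after some event, it offers a bet on that event. A single decision that depends on the helper then acts as a balance on which these bets can be weighed.

Our main result, Theorem 1, assumes that the helper's policy always matters to the human and can change one of her decisions. It shows that, from that decision on, the only ambiguities are reward shaping and a trade of probabilities against stakes. It requires no Markov property, genericity, known noise model or known reward. The second ambiguity is bounded when the helper's effect is bounded below (Corollary 1). It disappears for connected Markov humans (Corollary 2). It also disappears for noiseless humans with *arbitrary* beliefs, including Bayesian learners, if they pay a constant cost to override and can always be provoked to do so (Corollary 3).

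For noiseless Markov humans in the *intervention games* of Dimitrakakis et al., under assumptions (A1)–(A3) below, we give an algorithm with nearly optimal query complexity (Theorem 2). With state rewards and spanning and recurrence conditions, it yields a regret bound (Theorem 3).

### 1.1 Related work

The closest work is *interactive inverse reinforcement learning* [Kleine Büning et al., 2022], where a leader's commitments reveal the reward, but both agents know the transition kernel. Çelikok et al. [2022] infer a parametrized human model from overrides by Bayesian planning, and evaluate this in simulation. Reddy et al. [2018] learn beliefs when rewards are known, and Herman et al. [2016] fit rewards and dynamics together. Identifiability results for rewards, such as those of Amin and Singh [2016] and Cao et al. [2021], take the agent's dynamics as known. Armstrong and Mindermann [2018] show that no identification is possible if the planner is unrestricted. We restrict it to regularized expected utility, and leave the regularizer unknown.

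In *dynamic discrete choice*, the primitives are not identified from a policy alone [Magnac and Thesmar, 2002]; see Rawat and Rust [2026] for a recent account. An et al. [2018] identify subjective beliefs using variation over a finite horizon, or state variables about which beliefs are correct. We need neither, because the helper creates the variation.

Several ideas come from *decision theory and finance*. Measuring beliefs against objective lotteries is due to Anscombe and Aumann [1963], and the confounding of probabilities with stakes is the problem of state-dependent utility [Schervish et al., 1990]. Removing it by a Perron–Frobenius argument is the idea of Ross [2015], and the ambiguity that remains without stationarity is the martingale of Borovička et al. [2016]. Krishna and Sadowski [2014] and Dillenberger et al. [2023] obtain related uniqueness results from preferences over dynamic menus. These works have a market or an experimenter that can offer prizes. Our helper has only its own actions in a fixed game, of unknown value to the human, who can react to them. Finally, we use the shaping of Ng et al. [1999], and the delays that Haghtalab et al. [2022] use to learn from a discounting follower.

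**Paper organization.** Section 2 gives the setting and the identification results. Section 3 develops the algorithm, Section 4 gives two examples, and Section 5 concludes. Appendix A collects the longer proofs.

## 2 The Setting and Basic Properties

There are finite sets $\mathcal S$ of states, $\mathcal A$ of helper actions and $\mathcal B$ of human actions. The agents move simultaneously, and then observe both actions and the next state. A history is $h=(s_1,a_1,b_1,\dots,s_t)$, and $habs$ is its extension by $(a,b,s)$. We write $\mu_1$ for the true kernel and $\mu$ for the human's.

**Definition 1** (Type). *A type $\theta=(\mu,r,\Omega,\gamma)$ consists of beliefs $\mu(\cdot\mid h,a,b)\in\Delta(\mathcal S)$, bounded rewards $r(h,a,b)$, uniformly bounded continuous convex functions $\Omega_h$ on $\Delta(\mathcal B)$, and a discount factor $\gamma\in(0,1)$. The net reward of a mixed action $y$ is*
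$$R(h,a,y)\triangleq\sum_b y_b\,r(h,a,b)-\Omega_h(y).$$
*The type is* exact *if $\Omega=0$. It is* Markov *if $\mu,r,\Omega$ depend on $h$ only through its last state.*

The human of Dimitrakakis et al. is exact and Markov. Taking $\Omega_h$ to be a multiple of negative entropy gives a soft-optimal (Boltzmann) human.

### 2.1 Stackelberg setting

A *plan* $\pi$ for the helper is an infinite tree. It specifies a mixed action $x\in\Delta(\mathcal A)$ and, for each outcome $(a,b,s)$, a finite lottery $\pi_{abs}$ over plans. This lottery is drawn publicly before the next step. The human knows the plan, and her type does not depend on it. Her values are the unique bounded solution of

$$Q_b(h,\pi)=\sum_a x_a\Big[r(h,a,b)+\gamma\sum_s\mu(s\mid h,a,b)\,V(habs,\pi_{abs})\Big],\tag{2.1}$$

$$V(h,\pi)=G_h(Q(h,\pi)),\qquad G_h(q)\triangleq\max_{y\in\Delta(\mathcal B)}\{y\cdot q-\Omega_h(y)\},\tag{2.2}$$

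where the value of a lottery is its expected value. The maximizers in (2.2) form the set $\mathrm{BR}(h,\pi)$. She plays one of them after every history.

**Definition 2** (Leverage). *The helper's leverage is $L(h)\triangleq\sup_\pi V(h,\pi)-\inf_\pi V(h,\pi)$.*

Throughout Section 2, **all types have $L(h)>0$ for every $h$**. The helper's current action need not matter, as long as some later one does. An assumption of this kind is needed, since a human who is indifferent to everything can produce any behavior.

**Definition 3** (Usable, inducible, steerable). *At a history $h$:*

- *an action $b$ is* usable *if, for some plan, every best response has $y_b>0$;*
- *a mixed action $y$ is* inducible *if it is the unique best response to some plan;*
- *an action $b$ is* steerable *if there are plans $\pi,\tilde\pi$ with $y_b>\tilde y_b$ for all $y\in\mathrm{BR}(h,\pi)$ and $\tilde y\in\mathrm{BR}(h,\tilde\pi)$.*

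For an exact type, every usable action is inducible. Steerability fails only when the helper has no hold on the human's choices.

**Lemma 1.** *If no action is steerable at $h$, then one mixed action is a best response at $h$ to every plan.*

### 2.2 Identifiability

**Definition 4** (Indistinguishable types). *Types $\theta,\theta'$ are indistinguishable if $\mathrm{BR}(h,\pi)\cap\mathrm{BR}'(h,\pi)\ne\emptyset$ for all $h,\pi$.*

Thus two types are indistinguishable when some pattern of responses is explained by both. Primes always refer to $\theta'$.

Let $D(h_0,b_0)$ be the set of proper extensions of $h_0$ in which the human first plays $b_0$, then plays only usable actions, and every added transition has positive $\mu$-probability.

**Theorem 1** (Identification). *Let $\theta,\theta'$ be indistinguishable, and let $b_0$ be steerable at $h_0$ under $\theta$. Then the two types have the same usable actions and the same set $D=D(h_0,b_0)$. There are functions $k>0$ and $\Phi$ on $D$ such that, for every $h\in D$, every $a$, every usable $b$ and every $y$ inducible under $\theta$,*

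$$V'(h,\cdot)=k(h)V(h,\cdot)+\Phi(h),\tag{2.3}$$

$$\gamma'\mu'(s\mid h,a,b)\,k(habs)=\gamma\,\mu(s\mid h,a,b)\,k(h),\tag{2.4}$$

$$R'(h,a,y)=k(h)R(h,a,y)+\Phi(h)-\gamma'\sum_{b,s}y_b\,\mu'(s\mid h,a,b)\,\Phi(habs).\tag{2.5}$$

*Here $\mu$ and $\mu'$ vanish together, and such terms are read as zero.*

*Conversely, if (2.4) and (2.5) hold for all histories, actions and mixed actions, with bounded $k>0$ and $\Phi$, then the two types have the same best responses to every plan.*

The function $\Phi$ is a shaping potential, and $k$ trades probabilities against stakes. The next three results control $k$. Each is stated under the hypotheses of Theorem 1.

**Corollary 1** (Arbitrary beliefs). *Suppose that $L$ and $L'$ are bounded away from zero. Then $\gamma'=\gamma$. Moreover, there is $\Lambda<\infty$ such that the likelihood ratio of $\mu'$ to $\mu$ along every path within $D$ lies in $[1/\Lambda,\Lambda]$. Hence, from any $h\in D$ and under any play of usable actions,*
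$$\mathbb E_\mu\sum_{t=1}^\infty \mathrm{KL}\big(\mu(\cdot\mid h_t,a_t,b_t)\,\|\,\mu'(\cdot\mid h_t,a_t,b_t)\big)\le\log\Lambda .$$
*Conversely, every $\mu'$ with the same supports as $\mu$, and with likelihood ratio bounded above and away from zero on all histories, belongs to a type indistinguishable from $\theta$.*

*Proof.* By (2.3), $k=L'/L$, so $\Lambda\triangleq\sup k/\inf k$ is finite. Every history has a usable action (fact F3 in Appendix A). Multiplying (2.4) along $t$ steps from $h$ to $\tilde h$ gives
$$(\gamma'/\gamma)^tZ=k(h)/k(\tilde h),$$
where $Z$ is the likelihood ratio. Since $\mathbb E_\mu Z=1$, we have $(\gamma'/\gamma)^t\in[1/\Lambda,\Lambda]$ for all $t$. So $\gamma'=\gamma$ and $Z\in[1/\Lambda,\Lambda]$. The displayed bound is the chain rule applied to $\mathbb E_\mu[-\log Z]$.

For the converse, let $Z(h)$ be the likelihood ratio along $h$, with $0/0=1$. Take $k=1/Z$, $\Phi=0$, $\gamma'=\gamma$, $r'=kr$ and $\Omega'=k\Omega$. □

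Call a Markov type *connected* if its state graph is strongly connected, where $s\to s'$ is an edge whenever $\mu(s'\mid s,a,b)>0$ for some $a$ and usable $b$. This holds, for example, if every stationary joint policy gives an irreducible chain.

**Corollary 2** (Markov humans). *Suppose both types are Markov and $\theta$ is connected. Then $\gamma'=\gamma$, and $\mu'=\mu$ at every state, for every helper action and usable human action. For some $\alpha>0$ and $\Phi:\mathcal S\to\mathbb R$, every inducible $y$ satisfies*
$$R'(s,a,y)=\alpha R(s,a,y)+\Phi(s)-\gamma\sum_{b,s'}y_b\,\mu(s'\mid s,a,b)\Phi(s').$$

*Proof.* By (2.3), $k$ and $\Phi$ depend only on the last state, and every state occurs in $D$. Corollary 1 gives $\gamma'=\gamma$. Summing (2.4) gives $k(s)=\sum_{s'}\mu'(s'\mid s,a,b)k(s')$. The set where $k$ is largest is therefore closed under edges, so $k$ is a constant $\alpha$. □

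Suppose in addition that both types are exact, with state rewards $\rho,\rho'$. Then $\mu(\cdot\mid s,a,b)\cdot\Phi$ does not depend on $a$ or on the usable $b$. If the differences between such rows at a common state, taken over all states, span the sum-zero vectors, then $\Phi$ is constant. In that case $\rho'=\alpha\rho+\text{const}$. This is the kind of spanning condition used for known dynamics by Cao et al. [2021].

In an *intervention game*, $\mathcal B=\mathcal A\cup\{a^0\}$. If the human *accepts* by playing $a^0$, the helper's proposal is executed. Otherwise her own action is executed, and she pays a constant cost $c>0$. Apart from this cost, her beliefs and rewards depend only on states and executed actions.

**Corollary 3** (Humans who learn). *In an intervention game, let $\theta,\theta'$ be exact, with arbitrary history-dependent beliefs and rewards. Suppose some override is usable at every history. Then $a^0$ is steerable everywhere, so $h_0$ can be any starting state and $b_0=a^0$. On $D$ we have $\gamma'=\gamma$, $\mu'=\mu$ and $k\equiv c'/c$.*

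*Proof.* Accepting is the unique best response when the helper follows the human's optimal policy, so $a^0$ is inducible and steerable. Let $b$ be a usable override at $h\in D$. Write (2.5) once for accepting the proposal $b$, and once for overriding with $b$. By (2.3), $\Phi$ depends only on states and executed actions, so subtracting gives $c'=k(h)c$. Then (2.4) reads $\gamma'\mu'=\gamma\mu$, and summing over $s$ finishes the proof. □

Definition 4 refers to all plans. For Markov humans, one plan and one trajectory suffice, even though the human optimizes against the entire experiment.

**Proposition 1** (A universal commitment). *Suppose that under $\mu_1$, uniformly random helper actions reach every state from every state almost surely, whatever the human does. There is a plan, depending only on $\mathcal S,\mathcal A,\mathcal B$, and a map from infinite trajectories to sets of Markov types, with the following property. For every Markov type $\theta$, the output almost surely contains $\theta$ and contains only types indistinguishable from $\theta$.*

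## 3 Algorithms for Intervention Games

We now take an exact Markov human in an intervention game with $n$ states and $m\ge2$ actions. Her kernel is $\mu(s'\mid s,a)$ and her reward is $r(s,a)$, where $a$ is the executed action. We choose units so that $c=1$.

Fix a deterministic stationary policy $\nu$ for the helper, called the *default*. Let $V_0$ be the human's value against it, and define
$$q(s,a)\triangleq r(s,a)+\gamma\,\mu(\cdot\mid s,a)\cdot V_0,\qquad U(s)\triangleq\max_a q(s,a),\qquad g(s,a)\triangleq U(s)-q(s,a).$$
Then $V_0(s)=U(s)-\min\{1,g(s,\nu(s))\}$. The function
$$r^\circ(s,a)\triangleq q(s,a)-V_0(s)=\min\{1,g(s,\nu(s))\}-g(s,a)\tag{3.1}$$
is $r$ shaped by the potential $V_0$. The helper knows $\nu$, a state $s_0$ and a number $H\ge2$ such that:

- **(A1)** $0\le r\le H$, $\gamma\le1-1/H$, and every nonzero $\gamma\mu(s'\mid s,a)$ is at least $1/H$.
- **(A2)** Under $\mu$, every state can be reached from every other by some actions.
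- **(A3)** The human overrides $\nu$ at $s_0$ with a margin: $\kappa\triangleq g(s_0,\nu(s_0))-1\ge1/H$.

By (A1), her value against any plan lies in $[0,H^2]$, as do $q$ and $g$.

A *query* announces a plan at $s_0$ and observes one bit: whether she overrides at the first step. It has *tolerance* $\xi$ if the answer may be arbitrary whenever accepting and overriding differ in value by at most $\xi$.

**Theorem 2** (Learning from overrides). *Under (A1)–(A3), for $\varepsilon\in(0,1)$, the algorithm below finds every entry of $\gamma$, $\mu$ and $r^\circ$ to within $\varepsilon$. It uses*
$$(n^2m+nm+3n)\log_2(1/\varepsilon)+O(n^4m\log(mH))$$
*queries of tolerance $\varepsilon(mH)^{-O(n)}$, and no public lotteries. If $H\ge4n$, every deterministic algorithm needs at least $(n^2m-nm)\log_2(1/(6n\varepsilon))$ queries in the worst case.*

All observations are made at $s_0$. The helper learns the human's beliefs about other states without observing her there.

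### 3.1 Probes

Call $a$ *good* at $s$ if $g(s,a)\le1/(4H)$, and put $\eta\triangleq1/(4H^3)$. Let $a^+$ be good at $s_0$. A *path* starts at $s_0$ with action $a^+$, and lists states and executed actions. For each step $j\ge1$, let $a_j^*(s)$ be an action that is good whenever some path of length $j$ and positive $\mu$-probability ends at $s$.

A *probe* has a depth $t\le2n$, odds $\lambda\ge0$, and a rule $z$ assigning a mixed action to each path of length $t$. It is the following plan.

- At step $0$, propose $\nu(s_0)$ with probability $\lambda/(1+\lambda)$, and $a^+$ otherwise.
- At steps $0<j<t$, propose $a_j^*(s)$ with probability $1-\eta$, and a uniform action otherwise.
- At step $t$, propose according to $z$.
- Revert to $\nu$ forever after step $t$, after any override, or after proposing $\nu(s_0)$ at step $0$.

For a path $h$, let $w(h)$ be the product of $\gamma\mu(s'\mid s,a)$ over its transitions. Let $\beta(h)$ be the known probability of its actions at steps $1,\dots,t-1$, and let $s(h)$ be its last state. Put
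$$\varphi(s,x)\triangleq\min\Big\{1,\sum_a x_a\,g(s,a)\Big\}.$$

**Lemma 2** (The balance). *The human overrides at step $0$ if $\lambda>Y(z)$ and accepts if $\lambda<Y(z)$, where*
$$Y(z)=Y_t-\frac1\kappa\sum_h\beta(h)\,w(h)\,\varphi(s(h),z(h))\in(0,H^3]\tag{3.2}$$
*and $Y_t$ does not depend on $z$. Bisection finds $Y(z)$ to within $\delta<1$ using $\log_2(1/\delta)+O(\log H)$ queries of tolerance $\delta/(4H^4)$.*

*Proof.* At any node of the probe, the best override is worth $U(s)-1$, so the node is worth at least this much. At a step $0<j<t$ reached with positive probability, the proposal $x$ has expected gap at most $1/(4H)+\eta H^2=1/(2H)$. Since $U\ge V_0$, accepting is worth at least
$$\sum_a x_a\,q(s,a)-\gamma\ \ge\ U(s)-\frac1{2H}-1+\frac1H\ >\ U(s)-1.$$
So she does not override at these steps. At step $t$ her value is $U(s)-\varphi(s,z(h))$.

Write the value of accepting $a^+$ at step $0$ as $U(s_0)-1+\kappa Y(z)$. Then $Y$ has the form (3.2). It is positive by the same inequality, and at most $H^2/\kappa\le H^3$. Accepting $\nu(s_0)$ is worth $U(s_0)-1-\kappa$. Accepting therefore beats overriding by $\kappa(Y-\lambda)/(1+\lambda)$. For $\lambda\le H^3$, an answer of tolerance $\xi$ can be wrong only if $|Y-\lambda|\le2H^4\xi$. □

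We call one such bisection a *measurement*. Every path with $w(h)>0$ satisfies
$$\beta(h)w(h)/\kappa\ \ge\ \omega\triangleq(4mH^4)^{-2n-1}.$$

### 3.2 Recovering the type

**Stage 1: good actions.** For each $a\ne\nu(s_0)$, mix $a$ with $\nu(s_0)$ at step $0$ and then revert to $\nu$. The threshold odds are $\max\{0,1-g(s_0,a)\}/\kappa$. Measure them to within $1/(8H^3)$, and let $a^+$ be the maximizer. It is good, because $\kappa\le H^2$.

Next, for $t=1,\dots,2n$ and each $(s,a)$, let $z$ propose $a$ on paths ending at $s$, and follow $\nu$ on the others. As a function of $a$, we have $Y=\text{const}-W\varphi(s,a)$, with $W\ge\omega$ if $s$ is reachable at step $t$. Measure to within $\omega/(8H)$, and let $a_t^*(s)$ be the maximizer. It is good whenever $s$ is reachable at step $t$.

**Stage 2: support.** A *loop* is a path of length between $1$ and $2n$ that ends at $s_0$. For a set $E$ of loops of length $t$, let $z_E$ propose $\nu(s_0)$ on $E$, propose $a^+$ on the other loops, and follow $\nu$ elsewhere. By (3.2),
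$$Y(z_\emptyset)-Y(z_E)=C_0\sum_{h\in E}\beta(h)w(h),\qquad C_0\triangleq\frac{1-g(s_0,a^+)}{\kappa}.\tag{3.3}$$
This is either zero or at least $\omega/2$. By (A2), every transition of positive probability lies on a loop of positive weight. For each transition and each $t$, take $E$ to be the loops of length $t$ containing it, and measure to within $\omega/10$. This reveals the support of $\mu$.

**Stage 3: beliefs and discount factor.** For each $s$, fix a path $i(s)$ to $s$ of length between $1$ and $n$. Fix also a route $o(s)$ from $s$ to $s_0$ of length less than $n$. Choose both with positive weight, and put $f(s)\triangleq w(o(s))$.

Use (3.3) with singleton sets to measure $C_0w$ for the loops $i(s)\,o(s)$, and for the loops $i(s)\,(a,s')\,o(s')$ with $\mu(s'\mid s,a)>0$. Their ratios are
$$P(s,a,s')=\gamma\,\mu(s'\mid s,a)\,f(s')/f(s).$$
Set $P=0$ off the support. The irreducible matrix $\frac1m\sum_aP(\cdot,a,\cdot)$ has Perron root $\gamma$ and Perron vector $v\propto1/f$. Recover $\mu(\cdot\mid s,a)$ by normalizing $P(s,a,\cdot)\,v(\cdot)$.

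**Stage 4: rewards.** Let $t$ be the length of $i(s)$, and let $a^*=a_t^*(s)$. On this one path, compare proposing $a^*$ with proposing $(1-\eta)a^*+\eta a$. Both have expected gap below $1$, so $Y$ falls by
$$\eta\,\beta(i(s))\,w(i(s))\,\frac{g(s,a)-g(s,a^*)}{\kappa}.$$
Stage 3 gives $w(i(s))$, and $\min_a g(s,a)=0$, so we obtain all the ratios $g(s,a)/\kappa$. The ratio at $(s_0,\nu(s_0))$ is $1+1/\kappa$, which gives $\kappa$. Now (3.1) gives $r^\circ$.

The error analysis and the lower bound are in Appendix A.

### 3.3 Helping an unknown human

Shaping under the human's kernel need not preserve optimal policies under the true one. To help her, we therefore take state rewards $r(s,a)=\rho(s)$ and add a spanning condition.

- **(A4)** For all $u:\mathcal S\to\mathbb R$, $\ \max u-\min u\le H\max_{s,a,a'}\big|(\mu(\cdot\mid s,a)-\mu(\cdot\mid s,a'))\cdot u\big|$.

Let $\Theta$ be the set of exact Markov types with state rewards that satisfy (A1)–(A4). The *return* is the expectation, under the true kernel $\mu_1$ and starting at $s_0$, of
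$$\sum_{t\le T}\big(\rho(s_t)-\mathbb I\{\text{override at }t\}\big).$$
Let $J_T(\theta)$ be its supremum over all plans and all best responses of $\theta$. This is the most that a helper who knows $\theta$ can obtain.

**Theorem 3** (Regret). *Suppose the helper knows $\mu_1$, and that $s_0$ is reached from any state in expected time at most $\tau$ under any actions. For each $T\ge2$ there is one plan whose return is at least $J_T(\theta)-O(\log^2T)$, for every $\theta\in\Theta$ and every best response. The constant is polynomial in $n,m,H,\tau$.*

The helper never observes rewards and uses no resets. The human knows the whole plan, including how her answers will be used. The theorem does not bound the time needed to compute the plan.

## 4 Examples

**Memory is needed.** Consider an intervention game with states $0,1,2$ and actions $1,2$. Action $a$ leads from state $0$ to state $a$, and states $1$ and $2$ always return to $0$. Let $\gamma=0.9$ and $c=0.5$. One human has the correct model and gets reward $1$ only in state $1$. Another believes that the actions are swapped and gets reward $1$ only in state $2$. They need opposite kinds of help.

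No Markov policy, even a time-dependent one, separates them. Both override exactly at state $0$, when action $2$ is proposed with probability above $c/\gamma$.

Now let the helper propose action $2$ with probability $1/3$ at the start, and action $1$ thereafter, with one exception. If the human accepted at the start and state $1$ followed, it proposes action $2$ on the next visit to state $0$. Accepting at the start then costs the first human $0.3+0.81\cdot0.5\cdot\frac23=0.57$. It costs the second $0.3+0.81\cdot0.5\cdot\frac13=0.435$. Only the first overrides.

**Connectedness is needed.** Suppose a human believes that the first step leads to one of two closed sets of states, with probability $1/2$ each. Another assigns them probabilities $2/3$ and $1/3$, and has $r$ and $\Omega$ multiplied by $3/4$ in the first set and by $3/2$ in the second. By the converse in Theorem 1, no plan separates them. Beliefs about an event that happens only once can thus pass for values.

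## 5 Conclusion

Under the conditions above, the ability to commit lets a helper separate what a human believes from what she wants, and in intervention games it can do so with almost the fewest possible observations.

The results assume that she understands the commitment and maximizes regularized expected utility. Our probes use very small probabilities, so Theorem 2 tolerates only errors that are exponentially small in $n$. Polynomial sample bounds for noisy humans remain open, as does identification when the helper cannot commit.

## A Collected Proofs

### A.1 Identification

Fix two types with positive leverage, taking $\theta'=\theta$ if only one is involved. Let $K_h\subset\mathbb R^2$ be the set of pairs $(V(h,\ell),V'(h,\ell))$, over all lotteries $\ell$ of plans. This set is convex. Let $\vec K_h$ be the linear span of $K_h-K_h$. By positive leverage, neither coordinate vanishes identically on $\vec K_h$.

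The *data* of a plan at $h$ are $x$ and the points of the sets $K_{habs}$ given by its continuations. These can be chosen independently, and $Q,Q'$ are polynomials in them. A plan is *interior* if $x$ has full support and each of these points is in the relative interior of its set. Interior data form a convex set that is dense among all data. For each $b$, define the subspace
$$C_b\triangleq\sum_{a,s}\begin{pmatrix}\gamma\mu(s\mid h,a,b)&0\\0&\gamma'\mu'(s\mid h,a,b)\end{pmatrix}\vec K_{habs}\ \subset\ \mathbb R^2 .$$
Neither coordinate vanishes identically on $C_b$. We use three facts.

**(F1)** At an interior plan, changing only the lotteries that follow $b$ can move $(Q_b,Q'_b)$ by any small vector of $C_b$. The plan stays interior and all other coordinates stay fixed. Hence the set $O$ of vectors $Q(h,\pi)$ of interior plans is open. It is also connected, and dense among the vectors of all plans. Furthermore, a small change of $x$ can be compensated so that $Q$ does not change.

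**(F2)** Best responses are subgradients of the convex function $G_h$, and have a closed graph as a function of $Q$. By monotonicity of subgradients, if $Q_b$ alone strictly increases, then every new best response gives $b$ at least as much probability as every old one.

**(F3)** If some best response to an interior plan has $y_b>0$, then $b$ is usable: raise $Q_b$ slightly and apply F2. In particular, usable actions exist. Conversely, if $b$ is usable, then by closedness and density, all best responses have $y_b>0$ on some nonempty relatively open set of interior data. It follows that indistinguishable types have the same usable actions.

*Proof of Lemma 1.* The function $G_h$ is differentiable on a dense subset of $O$, and the best response is unique there. If no action is steerable, these best responses all coincide. By density and F2, their common value is a best response to every plan. □

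**Lemma 3.** *If $b$ is steerable at $h$, there is an interior plan such that $t\mapsto G_h(Q+te_b)$ is not affine on any neighborhood of $0$. Here $e_b$ is the $b$-th unit vector.*

*Proof.* Otherwise $G_h$ is affine in direction $e_b$ on every open box in $O$. A mollification of $G_h$ is smooth and convex, and has $\partial_b^2=0$ on a slightly smaller box. A positive semidefinite matrix with a zero diagonal entry has a zero row. So the $b$-th partial derivative of the mollification is constant on that box.

Passing to the limit, the slope of $G_h$ in direction $e_b$ is locally constant on $O$. By connectedness, it equals a constant $p$. Thus every best response to an interior plan has $y_b=p$. By density and F2, every plan has some best response with $y_b=p$. This contradicts steerability. □

*Proof of Theorem 1.* The usable actions agree by F3. Call $(h,b)$ *aligned with slope $\lambda$* if $C_b$ is a line of slope $\lambda\in(0,\infty)$.

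*Step 1: $(h_0,b_0)$ is aligned.* Write $b=b_0$, and take the plan from Lemma 3. Suppose $C_b$ contains a vector $(u,u')$ with $u>0>u'$. By F1, for all small $t$ there is a plan with value vectors $Q+tue_b$ and $Q'+tu'e_b$.

The convex function $t\mapsto G_{h_0}(Q+tue_b)$ is not affine near $0$. So it has differentiability points $t_1<t_2$, arbitrarily near $0$, at which its derivative is strictly larger at $t_2$. Common best responses $y^1,y^2$ at these points satisfy $y_b^1<y_b^2$. But $Q'_b$ is smaller at $t_2$, so F2 for $\theta'$ gives $y_b^2\le y_b^1$, a contradiction.

A subspace of $\mathbb R^2$ that contains no such vector, and on which neither coordinate vanishes, is a line of positive slope.

*Step 2: alignment gives (2.3) at the successors.* Let $(h,b)$ be aligned with slope $\lambda$. Each summand of $C_b$ lies in this line. If exactly one of $\mu(s\mid h,a,b)$ and $\mu'(s\mid h,a,b)$ were zero, that summand would be a coordinate axis. So they vanish together. When both are positive, $\vec K_{habs}$ must be a line, with slope
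$$k(habs)=\lambda\,\frac{\gamma\mu(s\mid h,a,b)}{\gamma'\mu'(s\mid h,a,b)}>0.\tag{A.1}$$
This is (2.3) at $habs$, for a suitable $\Phi(habs)$.

*Step 3: if (2.3) holds at $h$ and $b$ is usable, then $(h,b)$ is aligned with slope $k(h)$.* Take an interior plan in the open set given by F3, and any $(u,u')\in C_b$. By F1 and (2.3), for all small $t$,
$$G'_h(Q'+tu'e_b)=k(h)\,G_h(Q+tue_b)+\Phi(h).$$
Choose a small $t$ at which the right side is differentiable, and a common best response $y$ there. The left side has subgradient $u'y_b$, and the right side has derivative $k(h)uy_b$. Since $y_b>0$, we get $u'=k(h)u$.

Induction on the length of histories, using Steps 1–3, shows that the two sets $D$ coincide and that (2.3) holds on $D$. Equation (A.1) with $\lambda=k(h)$ is (2.4).

*Step 4: rewards.* Fix $h\in D$ and write $k=k(h)$. Substituting (2.3) and (2.4) into (2.1), every usable $b$ satisfies
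$$Q'_b=kQ_b+\sum_ax_a\,d(a,b),$$
where
$$d(a,b)\triangleq r'(h,a,b)-k\,r(h,a,b)+\gamma'\sum_s\mu'(s\mid h,a,b)\Phi(habs).$$

Let $y$ be a common best response to an interior plan $\pi$. By F3 it is supported on usable actions. Put $d(a,y)=\sum_by_b\,d(a,b)$. By F1, every $\tilde x$ near $x$ is the first move of a plan $\tilde\pi$ with the same vector $Q$. This plan has the same $V$, and hence the same $V'$. Playing $y$ against $\tilde\pi$ is worth at most $V'$ to $\theta'$, so
$$k\,y\cdot Q+\sum_a\tilde x_a\,d(a,y)-\Omega'_h(y)\ \le\ k\,\big(y\cdot Q-\Omega_h(y)\big)+\Phi(h),$$
with equality at $\tilde x=x$. A linear function with a local maximum inside the simplex is constant on it. Hence, for every $a$,
$$d(a,y)=\Omega'_h(y)-k\,\Omega_h(y)+\Phi(h),$$
which is (2.5).

If $y$ is inducible, approximate the data of its inducing plan by interior data. The common best responses converge to $y$ by F2, so (2.5) holds for $y$ by continuity.

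*Converse.* Substitute the bounded function $kV+\Phi$ for $V'$ on the right of (2.1). By (2.4) and (2.5), for every $y$,
$$y\cdot Q'-\Omega'_h(y)=k(h)\big(y\cdot Q-\Omega_h(y)\big)+\Phi(h).$$
So $kV+\Phi$ is the solution of the recursion for $\theta'$, and the maximizers agree. □

*Proof of Proposition 1.* A *prefix* is a plan truncated at a finite depth. List all pairs $(s,p)$ of a state and a prefix with rational probabilities, so that each pair appears infinitely often. For each entry in turn, the helper plays uniformly until $s$ is reached, and then executes $p$.

Let $\mathcal Y_\theta(s,p)$ be the closed convex hull of the best responses of $\theta$ at $s$ to plans that begin with $p$. Consider the empirical distribution of the human's first actions in the executions of $(s,p)$. Output those types $\theta'$ for which, for every $(s,p)$, all its limit points lie in $\mathcal Y_{\theta'}(s,p)$. By the strong law for bounded martingale differences, $\theta$ is almost surely output.

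If $\theta'$ is distinguishable from $\theta$, then $\mathrm{BR}(s,\pi)$ and $\mathrm{BR}'(s,\pi)$ are disjoint for some $s,\pi$. They are compact and convex, so they have disjoint closed convex neighborhoods. By discounting and F2, a long enough rational prefix $p$ close to $\pi$ puts $\mathcal Y_\theta(s,p)$ and $\mathcal Y_{\theta'}(s,p)$ inside these neighborhoods. So $\theta'$ is not output whenever $\theta$ is. □

### A.2 Algorithms

*Proof of Theorem 2.* Stages 1 and 2 make $O(n^3m)$ measurements, each using $O(n\log(mH))$ queries. Stage 3 makes at most $n^2m+n$ measurements of loops and $2n$ of the baselines $Y(z_\emptyset)$. Stage 4 makes $nm$. It remains to show that precision $\delta=\varepsilon(mH)^{-O(n)}$ suffices in Stages 3 and 4.

The differences (3.3) used in Stage 3 are at least $\omega/2$. So each entry of $P$ is estimated within a factor $e^{\pm\zeta}$, where $\zeta=O(\delta/\omega)$.

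Let $\hat\gamma$ and $\hat v$ be the Perron root and vector of the estimated average matrix. Put $u=\hat vf$, scaled so that $\max u=1$. Let $\bar\mu$ be the average of $\mu$ over actions; its nonzero entries are at least $1/(mH)$. For every $s$, the number $\hat\gamma u(s)$ is within a factor $e^{\pm\zeta}$ of $\gamma\sum_{s'}\bar\mu(s'\mid s)u(s')$. Evaluating at the maximum and the minimum of $u$ gives $|\log(\hat\gamma/\gamma)|\le\zeta$. Therefore
$$\sum_{s'}\bar\mu(s'\mid s)\,(1-u(s'))\le1-u(s)+2\zeta .$$
Along each edge $s\to s'$ this gives $1-u(s')\le mH(1-u(s)+2\zeta)$. Starting at a maximizer and using (A2), we get $1-u\le2\zeta(mH)^n$ everywhere.

Thus $\gamma$, the entries of $\mu$ and the weights $w(i(s))$ all have relative error $\delta(mH)^{O(n)}$. Stage 4 divides by numbers that are at least $\eta\omega/H$, and produces ratios $g/\kappa\le H^3$. Since $1/H\le\kappa\le H^2$, the errors in $\kappa$, $g$ and $r^\circ$ are also $\delta(mH)^{O(n)}$. Lemma 2 now gives the stated count and tolerance.

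For the lower bound, take $\gamma=1/2$, $r(s,\nu(s))=0$, and $r=3$ otherwise. Let the first $n-1$ entries of each row of $\mu$ range over $[1/(2n),1/n]$. Then $V_0\equiv4$ and $\kappa=2$, so (A1)–(A3) hold when $H\ge4n$. A grid of spacing $3\varepsilon$ contains at least $(6n\varepsilon)^{-nm(n-1)}$ such kernels. Any two of them require different outputs, and each query returns one bit. □

*Proof of Theorem 3.* Put $\delta=T^{-2}$.

*Step 1: accurate estimates suffice.* Let $\theta,\hat\theta\in\Theta$ have $\gamma,\mu,r^\circ$ within $2\varepsilon$ entrywise. With state rewards,
$$r^\circ(s,a)-r^\circ(s,a')=\gamma\,\big(\mu(\cdot\mid s,a)-\mu(\cdot\mid s,a')\big)\cdot V_0 .$$
Since $\gamma\ge1/H$, (A4) shows that $V_0-\hat V_0$ is constant up to $O(nH^4\varepsilon)$. The same holds for $\rho-\hat\rho$, because $\rho=r^\circ+V_0-\gamma\mu V_0$.

Adding a constant to a reward changes neither behavior nor regret, so we remove that constant. By contraction of (2.1)–(2.2), the $Q$-values of the two types then differ by at most $\varepsilon\cdot\mathrm{poly}(n,H)$, uniformly over plans. Choose $\varepsilon=\delta/\mathrm{poly}(n,H)$ so that rewards and $Q$-values differ by less than $\delta/2$. Call such types *close*.

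*Step 2: a plan with strict incentives.* We construct, for each $\theta\in\Theta$, a plan $\pi^\theta$ with two properties:

1. At every node reached without an override, $\theta$ prefers accepting to every override by at least $\delta$.
2. Without overrides, its return is at least $J_T(\theta)-O(H)$.

Take a plan $\pi$ and a best response $y$ with return at least $J_T(\theta)-1$. By backward induction over the optimal actions, we may take $y$ pure. The helper simulates $(\pi,y)$, keeping track of the current node of $\pi$.

With probability $1-\delta$, it proposes the action that $(\pi,y)$ would execute and advances the simulation. Proposals overridden within the simulation are drawn by public lottery. With probability $\delta$, it switches forever to the optimal policy of $\theta$, whose value we denote by $M(s)$. This choice is announced after the move, by a public lottery conditional on the proposal. If the human really overrides with $b$ before a switch, the helper publicly draws a fresh proposal $a$ from the simulated node, and continues with $\pi_{abs}$ itself.

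Let $V$ be the value of the simulated node under $\pi$. An override is worth exactly what it was worth under $\pi$, which is at most $\min\{V,M(s)-1\}$.

Let $N$ be the value of never overriding. The simulation saves override costs, and $M\ge V$. Hence $\inf(N-V)\ge(1-\delta)\gamma\inf(N-V)$, where the infimum is over nodes. So $N\ge V$, and one more step of the recursion gives $N\ge(1-\delta)V+\delta M(s)$. This exceeds every override by at least $\delta$. After a switch, the margin is at least $1$.

This proves property 1. A switch occurs within $T$ steps with probability at most $\delta T$, and costs at most $(H+1)T$. This proves property 2.

By Step 1, a type close to $\theta$ never overrides $\pi^\theta$. Hence close types satisfy $J_T(\hat\theta)\ge J_T(\theta)-O(H)$. Exchanging their roles, $\pi^{\hat\theta}$ earns at least $J_T(\theta)-O(H)$ against $\theta$.

*Step 3: learning on one trajectory.* The helper runs the algorithm of Theorem 2 with accuracy $\varepsilon$. Let $\xi$ be the required tolerance. To ask a query, it follows $\nu$ until $s_0$ is reached, and then follows the query plan for $\ell$ steps, whatever the answer.

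The actual continuation agrees with the query for $\ell$ steps, so their $Q$-values differ by at most $\gamma^\ell H^2$. With $\ell=O(H\log(H^2/\xi))$, every best response to the whole plan is therefore an answer of tolerance $\xi$.

After the last query, the helper picks any $\hat\theta\in\Theta$ within $\varepsilon$ of its estimates. The true type is one such choice. It then waits for $s_0$ and follows $\pi^{\hat\theta}$. On answer sequences that no type can produce, it follows $\nu$.

There are $O(\log T)$ queries, each taking $\ell+\tau=O(\log T)$ steps in expectation. The $T$ steps after learning earn at least $J_T(\theta)-O(H)$. Per-step rewards lie in $[-1,H]$, so the first $T$ steps earn at most $H+1$ times the expected learning time less than that. The regret is $O(\log^2T)$. □
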